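\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newenvironment{Proof}
{\begin{trivlist}\item[]{{\sc Proof.}}}{\hfill{$\square$}\noindent\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Shapley-Shubik index and the duration of a roll-call with dependent votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a roll-call the voters are asked in random order, and the possible outcomes of a decision rule are excluded one
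after another. Kurz measured the power of a voter by her expected share of these exclusions. We show that this
generalized Shapley-Shubik index identifies the voters on whom the duration of the roll-call depends. Assume that
the votes have bounded dependence, in the sense of spectral or entropic independence under all conditionings, and
that the non-zero conditional probabilities of single votes are bounded away from zero. Then, for arbitrary rules
with a fixed number of outcomes, the exclusion times are asymptotically determined by the votes and positions of a
set $H$ of voters if and only if the largest index $\delta$ outside $H$ tends to zero. The error is at most
$(\log\frac1\delta)^{-1/d+o(1)}$, where $d$ is the constant of entropic independence, and the exponent is optimal
for every integer $d$. If no outcome is improbable, all outcomes stay possible until almost the end exactly when no
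voter is powerful. We also prove a version for anonymous distributions in which no input is rare.
\end{abstract}

\section{Introduction}
\label{sec_introduction}

\noindent
Suppose that a large council decides on a motion by roll-call, and that each member answers ``yes'', ``abstain'',
or ``no''. Under majority rule a close vote stays open until the last few names are read. If the chair has a veto,
the matter may instead be settled whenever her name happens to come up. Similarly, when a panel of examiners
announces its marks one by one, the final grades become unreachable one by one. In both cases the members talk to
each other and form alliances, so their votes are not independent. Whose votes and positions must an observer know
in order to predict when an outcome will drop out?

Both situations are described by a mapping $v\colon J^n\to K$ with $j=|J|$ inputs and $k=|K|$ outputs, called a
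$(j,k)$ game, together with a distribution $p$ of the votes. For simple games, i.e., monotonic $(2,2)$ games, the
probability that a voter settles the roll-call is her Shapley-Shubik index \cite{SS54,FM96}. This holds for all
simple games precisely if $p$ is anonymous \cite{Hu06,Kurz16,KN18}. Roll-call indices for more alternatives were
introduced in \cite{FM97,Fre05}. Kurz \cite{Kurz16} extended them to arbitrary games by counting the outcomes that
a voter excludes. He showed that the result then depends on $p$ even for independent, identically distributed
votes, and he left the status of this index open. Axiomatizations for monotonic games have since been given
\cite{KMT21}. Here we ask which observable property of a decision rule the index controls.

For independent votes there are two classical results in this direction. Kalai \cite{Kal04} proved that balanced
simple games have a sharp threshold if and only if their largest Shapley-Shubik index tends to zero. The optimal
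order of the threshold width is due to Kalai and Lifshitz \cite{KL25}; for symmetric monotonic rules with more
alternatives see \cite{KM15,LL25}. The second result is the ``it ain't over till it's over'' theorem, conjectured
by Friedgut and Kalai, proved by Mossel, O'Donnell, and Oleszkiewicz \cite{MOO10}, and sharpened by Eldan,
Wigderson, and Wu \cite{EWW22}. It says that a balanced rule with small Banzhaf influences is still undecided when
most votes are known. That condition is sufficient but not necessary. Much less is known for dependent votes. Under
arbitrary dependence, small individual effects guarantee the aggregation of information only for weighted majority
rules \cite{HKM06}. Influence inequalities of the type in \cite{KKL88} were extended in \cite{KLMM23} to Markov
random fields of bounded degree that satisfy a logarithmic Sobolev inequality.

We prove a necessary and sufficient condition for all games and a large class of dependent votes. Our assumption is
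that, given any partial record of the roll-call, the remaining votes have bounded dependence and no vote has a tiny
positive probability. We need neither monotonicity, nor symmetry, nor a sparse network of interactions. The main
result says that two roll-calls which share only the votes and positions of the voters with index above $\delta$
exclude each outcome at nearly the same time. There are fewer than $1/\delta$ such voters, however large the
assembly is. Conversely, no voter with a large index can be left out. If no outcome is improbable, it follows that
the roll-call stays open until almost the end if and only if all indices are small. To our knowledge this
equivalence is new even for independent votes and non-monotonic games. Our statements concern the outcomes that are
still \emph{possible}; unlike \cite{MOO10,EWW22}, we do not bound their conditional probabilities. For simple games
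with independent votes the rate in \cite{KL25} is better than ours by a power of $\log\log\frac1\delta$.

Several ideas come from earlier work. The form of the main result resembles Friedgut's junta theorem \cite{Fri98},
and the comparison of two nearby times is used in \cite{KL25}. The notions of dependence, and the study of variance
and entropy while coordinates are revealed, come from \cite{ALO20,AJKPV22,CLV21,CE22}. Lemma~\ref{lemma_rare} plays
the role of the hypercontractive inequality for random restrictions in \cite{EWW22}. The step that handles
dependence is that we never change a single vote. We only change whether a voter has been called, and the calling
times are independent whatever the votes are.

Section~\ref{sec_preliminaries} introduces the roll-call and the index. Section~\ref{sec_dependent} describes the
admissible distributions and contains two estimates for them. The main result is Theorem~\ref{thm_main} in
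Section~\ref{sec_main_result}, which ends with examples on its rate and its assumptions. Anonymous probabilities
are treated in Section~\ref{sec_anonymous}, and two applications follow in Section~\ref{sec_applications}.
Section~\ref{sec_conclusion} lists what remains open.

\section{Preliminaries}
\label{sec_preliminaries}

\noindent
Let $N=\{1,\dots,n\}$, $J=\{1,\dots,j\}$, and $K=\{1,\dots,k\}$ with $j,k\ge2$. A \emph{$(j,k)$ game} is a mapping
$v\colon J^n\to K$, which we assume to be surjective. It is \emph{monotonic} if $x\le x'$ implies $v(x)\le v(x')$.
All logarithms are natural.

\begin{Definition}
  A \emph{record} is a vector $y\in(J\cup\{*\})^n$. Player $i$ is \emph{free} in $y$ if $y_i=*$. A
  \emph{completion} of $y$ is a vector in $J^n$ that agrees with $y$ on all players who are not free. For
  $\emptyset\neq B\subseteq J^n$ we say that $y$ \emph{excludes} $B$ if no completion of $y$ lies in $B$. Player
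  $i$ is \emph{critical} in $y$ if $y$ excludes $B$, but no longer does so when $y_i$ is replaced by $*$.
\end{Definition}

\begin{Definition}
  Let $p$ be a distribution on $J^n$. A \emph{roll-call} consists of a vector of votes $X\sim p$ and calling times
  $U_1,\dots,U_n$, which are uniform on $[0,1]$ and independent of each other and of $X$. The record $X(u)$ at time
  $u$ has entry $X_i$ if $U_i\le u$ and entry $*$ otherwise. The \emph{exclusion time} of $B$ is
  $$
    T_B=\min\{u\,:\,X(u)\text{ excludes }B\},
  $$
  with $T_B=\infty$ if $X\in B$. We write $\bar T_B=\min\{T_B,1\}$.
\end{Definition}

All $n!$ orders are equally likely, and for large $n$ the time $u$ is essentially the fraction of the players that
have been called.

\begin{Definition}
  \label{def_index}
  The \emph{pivot probability} of player $i$ for $B$ is $\psi_i(B)=\PP(T_B=U_i)$. The \emph{generalized
  Shapley-Shubik index} of $i$ in a $(j,k)$ game $v$ is
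  $$
    \varphi_i(v,p)=\frac1{k-1}\sum_{b\in K}\psi_i\!\left(v^{-1}(b)\right).
  $$
\end{Definition}

We have $\sum_i\psi_i(B)=1-p(B)$ and $\sum_i\varphi_i(v,p)=1$. For uniform $p$ this is the influence measure of
\cite{Kurz16}. For a simple game it is the probability of being pivotal, as studied in \cite{Hu06}. We abbreviate
$T_{v^{-1}(b)}$ to $T_b$.

\begin{Lemma}
  \label{lemma_critical}
  Let $I_i(u)=\PP(i\text{ is critical in }X(u)\mid U_i\le u)$. Then
  $$
    \PP(i\text{ is critical in }X(u))=u\,I_i(u)\qquad\text{and}\qquad\psi_i(B)=\int_0^1I_i(u)\,du.
  $$
\end{Lemma}
\begin{Proof}
  A critical player has been called, which gives the first equation. Given $U_i=u$, almost surely $T_B=U_i$ holds
  iff $i$ is critical in $X(u)$. The law of $X(u)$ given $U_i=u$ equals its law given $U_i\le u$.
\end{Proof}

A forecast that ignores the position of a powerful player cannot be accurate. This holds for every $p$.

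\begin{Lemma}
  \label{lemma_converse}
  If a real random variable $Z$ is independent of $U_i$, then $\E|\bar T_B-Z|\ge\psi_i(B)^2/4$.
\end{Lemma}
\begin{Proof}
  For $x\ge0$ we have $\PP(|\bar T_B-Z|>x)\ge\PP(T_B=U_i)-\PP(|U_i-Z|\le x)\ge\psi_i(B)-2x$. Integrate over
  $0\le x\le\psi_i(B)/2$.
\end{Proof}

\section{Roll-calls with dependent votes}
\label{sec_dependent}

\noindent
A record $y$ is \emph{feasible} if it has a completion of positive probability. In that case $p^y$ denotes $p$
conditioned on the completions of $y$. Marginals are indicated by subscripts. We write
$D(q\,\|\,p)=\sum_xq(x)\log\frac{q(x)}{p(x)}$ for the relative entropy. With
$$
  \vartheta(z)=z\log z-z+1\ge0
$$
it equals $\sum_xp(x)\,\vartheta(q(x)/p(x))$. We use its chain rule, its convexity, and the fact that
$\sum_iD(q_i\,\|\,p_i)\le D(q\,\|\,p)$ if $p$ is a product distribution.

\begin{Definition}
  \label{def_regular}
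  Let $0<\alpha\le1\le d$. We call $p$ \emph{$(\alpha,d)$-regular} if the following holds for every feasible
  record~$y$.
  \begin{itemize}
    \item[(R1)] Each probability $p^y_i(a)$ is either $0$ or at least $\alpha$.
    \item[(R2)] Each distribution $q$ on the support of $p^y$ satisfies
    $\sum_{i\text{ free}}D(q_i\,\|\,p^y_i)\le d\cdot D(q\,\|\,p^y)$.
  \end{itemize}
\end{Definition}

Condition (R2) is the \emph{entropic independence} of \cite{AJKPV22}. Informally, no piece of information is
repeated in more than $d$ votes. Regularity is preserved when we condition on the votes of some players.

It suffices to bound the factor by which dependence inflates the variance of a weighted count of votes. Such a
bound is known as \emph{spectral independence} \cite{ALO20}. The next lemma is essentially due to Chen, Liu, and
Vigoda \cite{CLV21}, and we include a short proof.

\begin{Lemma}
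  \label{lemma_spectral}
  Let $\eta\ge1$. Assume (R1) and that, under each $p^y$, all functions $f_i\colon J\to\mathbb{R}$ satisfy
  \begin{equation}
    \label{eq_spectral}
    \Var\Big(\sum_if_i(X_i)\Big)\le\eta\sum_i\Var f_i(X_i).
  \end{equation}
  Then $p$ is $(\alpha,d)$-regular with $d=1+2(\eta-1)/\alpha$.
\end{Lemma}
\begin{Proof}
  We use induction on the number $m$ of free players, where $m\le1$ is trivial. All indices below are free players.
  Let $D=D(q\,\|\,p^y)$, let $D_i$ and $D_{il}$ be the relative entropies of the marginals on one and on two
  players, and set $\Sigma=\sum_iD_i$. Apply the induction hypothesis after fixing the vote of $l$, and average
  with respect to $q_l$. By the chain rule this gives $\sum_{i\neq l}(D_{il}-D_l)\le d(D-D_l)$. Hence
  \begin{equation}
    \label{eq_induction}
    \sum_l\sum_{i\neq l}(D_{il}-D_l)\le d(mD-\Sigma).
  \end{equation}
  Let $f_i=q_i(X_i)/p_i^y(X_i)$, and take expectations under $p^y$. Jensen's inequality yields
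  $$
    D_{il}-D_i-D_l\ge-\log\E[f_if_l]\ge-\Cov(f_i,f_l).
  $$
  Since $f_i\le1/\alpha$ and $\vartheta''\ge\alpha$ on $(0,1/\alpha]$, we have $\Var f_i\le2D_i/\alpha$. So
  (\ref{eq_spectral}) gives $\sum_l\sum_{i\neq l}\Cov(f_i,f_l)\le(d-1)\Sigma$. The left side of
  (\ref{eq_induction}) is therefore at least $(m-d)\Sigma$, and $\Sigma\le dD$ follows.
\end{Proof}

\begin{Example}
  \label{ex_regular}
  Independent votes satisfy (R2) with $d=1$. If the players form independent blocs of size at most $d$, with any
  dependence inside a bloc, then (R2) holds with this $d$. Indeed, the relative entropy of a single vote is at most
  that of its bloc.

  For a model of peer effects, label two inputs by $\pm1$ and let $p(x)$ be proportional to
  $\exp\big(\sum_{i<l}w_{il}x_ix_l+\sum_ic_ix_i\big)$, where $w_{il}=w_{li}$, $\sum_{l\ne i}|w_{il}|\le\gamma<1$,
  and $|c_i|\le c$. Then (R1) holds with $\alpha=1/(1+e^{2(\gamma+c)})$. Under each $p^y$, Dobrushin's comparison
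  theorem, see \cite{Foe82}, gives
  $$
    \sum_{l\text{ free}}\big|\PP(X_l=1\mid X_i=1)-\PP(X_l=1\mid X_i=-1)\big|\le\frac1{1-\gamma}
  $$
  for each free $i$. These differences equal $\Cov(X_i,X_l)/\Var X_i$, so their matrix is similar to the
  correlation matrix. Thus (\ref{eq_spectral}) holds with $\eta=1/(1-\gamma)$. Each player may interact with all
  others.
\end{Example}

The records $X(u)$ form a Markov process on a finite set. If $i$ is free in $y$, it jumps at rate
$p_i^y(a)/(1-u)$ from $y$ to the record $y^{ia}$ in which $i$ has announced $a$. Fix $t\le1$ and a real function
$f$ on records, and set $M_u(y)=\E[f(X(t))\mid X(u)=y]$ for $u<t$. For a smooth function $\Phi(u,x)$, Kolmogorov's
forward and backward equations give
\begin{equation}
  \label{eq_derivative}
  \frac{d}{du}\E\,\Phi(u,M)=\E\Big[\partial_u\Phi(u,M)+\sum_{i,a}\frac{p_i^y(a)}{1-u}
  \Big(\Phi(u,M^{ia})-\Phi(u,M)-\partial_x\Phi(u,M)\,(M^{ia}-M)\Big)\Big].
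\end{equation}
Here $y=X(u)$, $M=M_u(y)$, $M^{ia}=M_u(y^{ia})$, and the sum runs over free $i$ and over $a$ with $p_i^y(a)>0$.

The first estimate is standard, cf.~\cite{CE22}. No non-constant function of the votes can be recovered exactly
from an incomplete roll-call.

\begin{Lemma}
  \label{lemma_variance}
  If $p$ is $(\alpha,d)$-regular, then $\E\Var(g(X)\mid X(u))\ge(1-u)^d\Var g(X)$ for all
  $g\colon J^n\to\mathbb{R}$ and $0\le u<1$.
\end{Lemma}
\begin{Proof}
  Apply (R2) to the distribution with density $1+\varepsilon(g-\E g)$ with respect to $p^y$, and let
  $\varepsilon\to0$. This gives $\sum_i\Var\E[g\mid X_i]\le d\Var g$ under $p^y$. Let
  $W(u)=\E\Var(g(X)\mid X(u))$. Equation~(\ref{eq_derivative}) with $t=1$ and $\Phi(u,x)=x^2$ yields
  $-W'(u)\le d\,W(u)/(1-u)$. Hence $W(u)/(1-u)^d$ is non-decreasing.
\end{Proof}

The second estimate says that a rare event in the early part of a roll-call can hardly be recognized from a later
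record, which no longer shows the order of the announcements.

\begin{Lemma}
  \label{lemma_rare}
  Let $p$ be $(\alpha,d)$-regular, $0<s<t<1$, and $\ell\ge1+\log\frac{1-s}{\alpha(t-s)}$. Let $\mathcal{E}$ be an
  event determined by $(X(u))_{u\le s}$ and by randomness that is independent of the roll-call. Then
  $$
    \E\big[\PP(\mathcal{E}\mid X(t))^2\big]\le\PP(\mathcal{E})^{1+\kappa},\qquad\text{where }
    \kappa=\frac{(t-s)^d}{6\ell}.
  $$
\end{Lemma}
\begin{Proof}
  We first show that every function $f$ from records to $[0,1]$ satisfies
  \begin{equation}
    \label{eq_small}
    \E\big[M_s(X(s))^2\big]\le\big(\E f(X(t))\big)^{1+2\kappa}.
  \end{equation}
  By continuity we may assume $f>0$.

  Fix $u\le s$ and condition on $X(u)=y$. The indicators $S_i=\one\{U_i\le t\}$ of the free players are independent
  of each other and of $X$, with mean $c=\frac{t-u}{1-u}\ge\frac{t-s}{1-s}$. Let $P$ be the joint law of $(X,S)$,
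  and let $Q$ have density $f(X(t))/M\le1/M$ with respect to $P$. Then
  $$
    z_{ia}:=\frac{M^{ia}}{M}=\frac{Q(X_i=a,\,S_i=1)}{P(X_i=a,\,S_i=1)}\le\frac1{c\,p_i^y(a)}\le e^{\ell-1}.
  $$
  By $\vartheta\ge0$, the chain rule, and convexity we have
  $$
    c\sum_ap_i^y(a)\,\vartheta(z_{ia})\le D(Q_{X_i,S_i}\|P_{X_i,S_i})
    \le D(Q_{X_i}\|P_{X_i})+\E_Q\,D(Q_{S_i\mid X}\|P_{S_i}).
  $$
  We sum over $i$, using (R2) for the first terms and the independence of the $S_i$ under $P$ for the second terms:
  \begin{equation}
    \label{eq_level_one}
    c\sum_{i,a}p_i^y(a)\,\vartheta(z_{ia})\le d\,D(Q_X\|P_X)+\E_Q\,D(Q_{S\mid X}\|P_S)\le d\,D(Q\|P)
    \le d\log\frac1M.
  \end{equation}

  For $0<\theta\le1/\ell$ and $0<z\le e^{\ell-1}$ we have
  \begin{equation}
    \label{eq_power}
    z^{1+\theta}-1-(1+\theta)(z-1)\le\theta(1+2\ell\theta)\,\vartheta(z).
  \end{equation}
  Indeed, both sides and their first derivatives vanish at $z=1$, and the second derivatives satisfy
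  $\theta(1+\theta)z^{\theta-1}\le\theta e^{\theta\ell}/z\le\theta(1+2\ell\theta)/z$.

  Define $\theta=\theta(u)$ on $[0,s]$ by
  $$
    \frac{\theta}{1+2\ell\theta}=\frac1{3\ell}\Big(\frac{t-s}{t-u}\Big)^d.
  $$
  Then $\theta'=d\,\theta(1+2\ell\theta)/(t-u)>0$, $\theta(0)\ge2\kappa$, and $\theta(s)=1/\ell\le1$. We insert
  $\Phi(u,x)=x^{1+\theta(u)}$ into (\ref{eq_derivative}). With (\ref{eq_level_one}), (\ref{eq_power}), and
  $c(1-u)=t-u$ we obtain
  $$
    \frac{d}{du}\E\,M^{1+\theta}\le\Big(-\theta'+\frac{d\,\theta(1+2\ell\theta)}{t-u}\Big)\,
    \E\Big[M^{1+\theta}\log\frac1M\Big]=0.
  $$
  Since $0<M\le1$, we conclude $\E M_s^2\le\E M_s^{1+\theta(s)}\le(\E f(X(t)))^{1+\theta(0)}$. This implies
  (\ref{eq_small}).

  Now take $f(y)=\PP(\mathcal{E}\mid X(t)=y)$. The Markov property, the Cauchy-Schwarz inequality, and
  (\ref{eq_small}) give
  $$
    \E f(X(t))^2=\E\big[\one_{\mathcal{E}}\,f(X(t))\big]=\E\big[\one_{\mathcal{E}}\,M_s(X(s))\big]
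    \le\PP(\mathcal{E})^{1/2}\,\PP(\mathcal{E})^{1/2+\kappa}.
  $$
\end{Proof}

\section{The main result}
\label{sec_main_result}

\noindent
To express that a set of players determines the duration, we repeat the roll-call and keep only their votes and
calling times.

\begin{Definition}
  Let $H\subseteq N$. Two roll-calls $(X,U)$ and $(X',U')$ with distribution $p$ are \emph{$H$-twins} if
  $(X_H,U_H)=(X'_H,U'_H)$ and they are conditionally independent given $(X_H,U_H)$.
\end{Definition}

For $H=\emptyset$ these are just two independent roll-calls. Quantities of the second roll-call carry a prime.

\begin{Theorem}
  \label{thm_main}
  Let $p$ be $(\alpha,d)$-regular, $\emptyset\neq B\subseteq J^n$, and $0<\delta<1$. Let $H\subseteq N$ contain all
  players with $\psi_i(B)>\delta$, and let $T,T'$ be the exclusion times of $B$ in a pair of $H$-twins.
  \begin{itemize}
    \item[(a)] For $s\ge0$ and $\rho>0$ with $s+3\rho\le1$, and $\ell=1+\log\frac{1-s}{\alpha\rho}$, we have
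    $$
      \PP(T\le s,\;T'>s+3\rho)\le\rho^{-d}\,\delta^{\,\rho^d/(12\ell)}.
    $$
    \item[(b)] For $0<\rho\le\frac13$ we have
    $$
      \E\big[\one\{T\le1-3\rho\}\cdot\PP(X\in B\mid X_H)\big]\le\rho^{-d}\,\delta^{\,\rho^d/(12\log(9/\alpha))}.
    $$
    \item[(c)] There is a constant $C=C(\alpha,d)$ such that, if $L=\log\frac1\delta\ge3$,
    $$
      \frac14\max_{i\notin H}\psi_i(B)^2\le\E|\bar T-\bar T'|\le C\Big(\frac{(\log L)^2}{L}\Big)^{1/d}.
    $$
  \end{itemize}
\end{Theorem}
\begin{Proof}
  (a) Set $t=s+2\rho$, so that $1-t\ge\rho$. Let $R$ be uniform on $[s,s+\rho]$ and independent of everything else.
  For a record $y$, let $G(y)$ be the probability that $y$ still excludes $B$ after each of its entries has been
  kept with probability $R/t$, independently given $R$, and erased otherwise. We write $G=G(X(t))$ and
  $G'=G(X'(t))$.

  Given $X(t)$ and $X'(t)$, the calling times of the players listed in $X(t)$ are independent and uniform on
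  $[0,t]$. Thus $G=\PP(T\le R\mid X(t),X'(t))$. The event $T'>t$ is determined by $X'(t)$, and on this event
  $G'=0$. Let $\mathcal{H}$ be generated by $X_H$ and the indicators $\one\{U_i\le t\}$ for $i\in H$. Given
  $\mathcal{H}$, the variables $G$ and $G'$ are independent and identically distributed. Therefore
  \begin{equation}
    \label{eq_step_one}
    \PP(T\le s,\;T'>t)\le\E\big[G\,\one\{T'>t\}\big]\le\E(G-G')_+=\tfrac12\E|G-G'|
    \le\Big(\tfrac12\,\E\Var(G\mid\mathcal{H})\Big)^{1/2}.
  \end{equation}

  We first bound the part of the variance that is caused by the calling times, namely
  $V=\E\Var(G\mid\mathcal{H},X)$. Let $\mathcal{E}_i$ be the event that $i$ is critical in $X(R)$. Erasing the
  entry of player $i$ from $X(t)$ decreases $G$ by exactly $h_i=\PP(\mathcal{E}_i\mid X(t))$. Given $\mathcal{H}$
  and $X$, the value $G$ is a function of the independent bits $\one\{U_i\le t\}$, $i\notin H$. Let $\Delta_i$ be
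  the difference between its values with the $i$th bit set to $1$ and to $0$. Then $\Delta_i$ does not depend on
  that bit, and $h_i=\one\{U_i\le t\}\,\Delta_i$. The Efron-Stein inequality \cite{ES81} gives
  $$
    V\le\sum_{i\notin H}t(1-t)\,\E\Delta_i^2=(1-t)\sum_{i\notin H}\E h_i^2.
  $$
  By Lemma~\ref{lemma_critical} we have $\PP(\mathcal{E}_i)=\frac1\rho\int_s^{s+\rho}uI_i(u)\,du\le\psi_i(B)/\rho$.
  We apply Lemma~\ref{lemma_rare} with the times $s+\rho$ and $t$, so that $\kappa=\rho^d/(6\ell)$. Since
  $\sum_i\psi_i(B)\le1$, we get
  \begin{equation}
    \label{eq_step_two}
    V\le(1-t)\sum_{i\notin H}\Big(\frac{\psi_i(B)}{\rho}\Big)^{1+\kappa}
    \le\frac{1-t}{\rho}\Big(\frac\delta\rho\Big)^{\kappa}.
  \end{equation}

  The remaining part of the variance is caused by the votes. Let $g=\E[G\mid\mathcal{H},X]$. Given $\mathcal{H}$,
  this is a function of the votes outside $H$, and their conditional distribution is $(\alpha,d)$-regular. The
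  function $G$ of the record $X(t)$ predicts $g$ with mean square error $V$. So Lemma~\ref{lemma_variance}, applied
  to the players outside $H$, yields
  $$
    (1-t)^d\,\E\Var(g\mid\mathcal{H})\le\E\Var(g\mid\mathcal{H},X(t))\le\E(g-G)^2=V.
  $$
  Adding the two parts and using (\ref{eq_step_two}) and $1-t\ge\rho$, we find
  $$
    \E\Var(G\mid\mathcal{H})=V+\E\Var(g\mid\mathcal{H})\le2(1-t)^{-d}\,V\le2\rho^{-d}(\delta/\rho)^{\kappa}.
  $$
  By (\ref{eq_step_one}) the probability in (a) is at most $\rho^{-(d+\kappa)/2}\delta^{\kappa/2}$. The claim
  follows from $\kappa\le d$.

  (b) Take $s=1-3\rho$ in (a). Then $\ell\le\log(9/\alpha)$, and $T'>1$ means $X'\in B$. Given the first roll-call,
  this event has probability $\PP(X\in B\mid X_H)$.

  (c) For $i\notin H$ the time $\bar T'$ is independent of $U_i$, so the lower bound is
  Lemma~\ref{lemma_converse}. For the upper bound we may assume that $L$ is large in terms of $\alpha$ and $d$,
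  since $C$ can be increased. Choose $\rho^d=48(\log L)^2/L$. Then $\rho\le\frac13$ and $\ell\le2\log L$ for all
  $s$, so the bound in (a) is at most $L\cdot L^{-2}\le\rho$. By symmetry,
  $$
    \E|\bar T-\bar T'|\le3\rho+2\,\E(\bar T'-\bar T-3\rho)_+
    \le3\rho+2\int_0^{1-3\rho}\PP(T\le s,\;T'>s+3\rho)\,ds\le5\rho.
  $$
\end{Proof}

We remark that $H$ can always be chosen with fewer than $1/\delta$ players, and that no bound depends on $n$. Part
(b) says that, apart from a small probability, an outcome is excluded early only if the votes of these few players
have already made it improbable. For games we obtain the announced characterization.

\begin{Corollary}
  \label{cor_characterization}
  Fix $k$, $\alpha$, and $d$. Consider a sequence of games $v$ with $k$ outcomes, together with
  $(\alpha,d)$-regular distributions $p$ and sets of players $H$.
  \begin{itemize}
    \item[(i)] We have $\max_{i\notin H}\varphi_i(v,p)\to0$ if and only if $H$-twins satisfy
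    $\E|\bar T_b-\bar T_b'|\to0$ for each $b\in K$.
    \item[(ii)] Assume that the probability of each outcome is bounded away from zero. Then
    $\max_{i\in N}\varphi_i(v,p)\to0$ if and only if, for each $t<1$, the probability that all $k$ outcomes are
    still possible at time $t$ tends to one.
  \end{itemize}
\end{Corollary}
\begin{Proof}
  By Definition~\ref{def_index}, the indices tend to zero iff the pivot probabilities for all $k$ outcomes do. So
  (i) is Theorem~\ref{thm_main}(c), and ``only if'' in (ii) is Theorem~\ref{thm_main}(b) with $H=\emptyset$. For
  ``if'' we use $\psi_i(v^{-1}(b))\le\PP(T_b\le t)+\PP(U_i>t)$ and let $t\to1$.
\end{Proof}

Three examples show the limits of Theorem~\ref{thm_main}. The first one adapts the tribes rule of \cite{BL90}. It
shows that dependence really changes the rate, and that the exponent $1/d$ is optimal for every integer $d$.

\begin{Example}
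  \label{ex_blocs}
  Let $d\ge1$ and $w\ge2$ be integers. An assembly consists of $j^w$ committees, each made up of $w$ blocs of $d$
  players. All members of a bloc cast the same vote, and the blocs vote independently and uniformly. This
  distribution is $(1/j,d)$-regular. A motion passes iff there is a committee in which every bloc has a member who
  votes $j$. Let $B$ be the set of vectors for which it fails, so that $p(B)=(1-j^{-w})^{j^w}\ge\frac14$. By
  symmetry we can take $H=\emptyset$ and $\delta=1/n$, where $n=dwj^w$. For $0<\rho<1$ we have
  $$
    \PP(T_B\le1-\rho)=1-\Big(1-\Big(\frac{1-\rho^d}{j}\Big)^w\Big)^{j^w}\ge\frac12\big(1-\rho^d\big)^w.
  $$
  For $\rho=w^{-1/d}$ this is at least $\frac18$. Hence $\E|\bar T-\bar T'|\ge w^{-1/d}/32$, which has order
  $L^{-1/d}$ for fixed $j$ and $d$. So the upper bound in (c) is optimal up to the factor $(\log L)^{2/d}$.
\end{Example}

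\begin{Example}
  \label{ex_rare}
  A lower bound on $\alpha$ is needed. Under unanimity rule let each player object independently with probability
  $1/n$. All indices equal $1/n$, and (R2) holds with $d=1$. But acceptance is still possible at time $t$ with
  probability $(1-t/n)^n\to e^{-t}$, so its exclusion time remains random.
\end{Example}

\begin{Example}
  \label{ex_mixture}
  An upper bound on $d$ is needed. Under majority rule let a fair coin decide whether all players vote ``yes''
  independently with probability $\frac13$ or with probability $\frac23$. All indices equal $1/n$, and (R1) holds
  with $\alpha=\frac13$. For large $n$, rejection is excluded near time $\frac34$ with probability about $\frac12$,
  and is never excluded with probability about $\frac12$.
\end{Example}

\section{Anonymous probabilities}
\label{sec_anonymous}

\noindent
Let $\chi(x)=(\chi_1(x),\dots,\chi_j(x))$ be the \emph{tally} of $x$, where $\chi_a(x)$ counts the players who
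vote $a$. A distribution is \emph{anonymous} if $p(x)$ depends only on $\chi(x)$. This is the model of
\cite{Hu06,Kurz16}, and its dependence can be arbitrarily strong. In Example~\ref{ex_mixture} the duration is
random because the tally is. If no input is rare, this is the only effect of that kind.

\begin{Theorem}
  \label{thm_anonymous}
  Fix $j$, $k$, and $\alpha>0$. Consider a sequence of $(j,k)$ games $v$ with anonymous distributions $p$ such that
  $\PP(\min_a\chi_a(X)\ge\alpha n)\to1$. Then $\max_i\varphi_i(v,p)\to0$ if and only if
  $\E\Var(\bar T_b\mid\chi(X))\to0$ for each $b\in K$.
\end{Theorem}
\begin{Proof}
  For ``if'' apply Lemma~\ref{lemma_converse} with $Z=\E[\bar T_b\mid\chi(X)]$.

  For ``only if'' note that $n\to\infty$, since the indices sum to one. Fix $B=v^{-1}(b)$ and a small
  $\varepsilon>0$. Partition the probability vectors on $J$ with entries at least $\alpha$ into finitely many cells,
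  such that each cell contains a vector $\mu$ with $|\nu(a)-\mu(a)|\le\varepsilon\mu(a)$ for all $a$ and all $\nu$
  in the cell. Passing to subsequences, we may assume that the probability that $\chi(X)/n$ lies in a given cell
  converges. Cells with limit zero can be ignored. For any other cell let $P$ be the law of the roll-call
  conditioned on this cell. It is anonymous, and its largest pivot probability tends to zero. We compare it with the
  law $P^\circ$ of a roll-call with independent votes of distribution $\mu$.

  Call a set $\mathcal{A}$ of records \emph{closed} if replacing a $*$ by a vote never leads out of $\mathcal{A}$.
  Under $P$ and under $P^\circ$, the record $X(u)$ is uniformly distributed given its numbers of votes
  $1,\dots,j$. The conditional probability of a closed set is non-decreasing in these numbers, as one sees by
  replacing a random $*$ by a vote. By Chebyshev's inequality these numbers are, with probability $1-o(1)$, within
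  $n^{2/3}$ of $u\chi_a(X)$ under $P$ and of $un\mu(a)$ under $P^\circ$. So $F(u)=P(X(u)\in\mathcal{A})$ and
  $F^\circ(u)=P^\circ(X(u)\in\mathcal{A})$ satisfy
  $$
    F(u)\le F^\circ(u+2\varepsilon)+o(1)\qquad\text{and}\qquad F^\circ(u)\le F(u+2\varepsilon)+o(1),
  $$
  uniformly in $u\le1-2\varepsilon$ and in closed sets $\mathcal{A}$. Both functions are non-decreasing with values
  in $[0,1]$, so
  \begin{equation}
    \label{eq_comparison}
    \int_0^1|F(u)-F^\circ(u)|\,du\le4\varepsilon+o(1).
  \end{equation}
  The same argument applies to the record $X_{-i}(u)$ of the players other than $i$, conditioned on $X_i=a$.

  For $a\in J\cup\{*\}$ let $\mathcal{A}_a$ be the closed set of records of these players that exclude $B$ together
  with the entry $a$ for player $i$. By Lemma~\ref{lemma_critical}, under either law the pivot probability of $i$
  is
  $$
    \sum_{a\in J}\PP(X_i=a)\int_0^1\Big(\PP(X_{-i}(u)\in\mathcal{A}_a\mid X_i=a)
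    -\PP(X_{-i}(u)\in\mathcal{A}_*\mid X_i=a)\Big)\,du.
  $$
  We have $\sum_a|P(X_i=a)-\mu(a)|\le\varepsilon$. With (\ref{eq_comparison}), the pivot probabilities under the
  two laws differ by at most $9\varepsilon+o(1)$. So eventually they are all at most $10\varepsilon$ under
  $P^\circ$.

  Now let $\mathcal{A}$ consist of the records that exclude $B$. For two independent roll-calls with law $P$ we have
  $\E|\bar T-\bar T'|=2\int_0^1F(1-F)\,du$, and likewise for $P^\circ$. Since the votes under $P^\circ$ are
  $(\alpha,1)$-regular, Theorem~\ref{thm_main}(c) bounds the latter quantity by some $\omega(\varepsilon)$ that
  tends to zero with $\varepsilon$. By (\ref{eq_comparison}), under $P$ we obtain
  $$
    2\Var\bar T\le\E|\bar T-\bar T'|\le\omega(\varepsilon)+8\varepsilon+o(1).
  $$
  Conditioning on the tally instead of its cell can only decrease the expected variance. Finally let
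  $\varepsilon\to0$.
\end{Proof}

\section{Juries and coalitions}
\label{sec_applications}

\noindent
Suppose that the members of a jury hold opinions $X\sim p$. Each of them, independently with probability $\rho$,
learns the correct verdict and casts the extreme vote in its favor instead. We say that a sequence of monotonic
$(j,2)$ games \emph{aggregates information} if, for each $\rho>0$ and either correct verdict, the probability of a
correct decision tends to one. The next statement carries the theorem of Kalai \cite{Kal04} over to several levels
of approval and dependent opinions.

\begin{Corollary}
  Fix $\alpha$ and $d$. Consider a sequence of monotonic $(j,2)$ games $v$ with $(\alpha,d)$-regular distributions
  $p$, under which the probabilities of both outcomes are bounded away from zero. It aggregates information if and
  only if $\max_i\varphi_i(v,p)\to0$.
\end{Corollary}
\begin{Proof}
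  Identify the informed members with the players who are free at time $1-\rho$. By monotonicity their extreme votes
  produce the correct verdict iff it has not been excluded by that time. Now apply
  Corollary~\ref{cor_characterization}(ii).
\end{Proof}

For independent fair votes, every balanced rule can be controlled by a fixed coalition of $o(n)$ players
\cite{KKL88}; see \cite{CG26} for general product spaces and \cite{KLMM23} for Markov random fields of bounded
degree. We obtain such a coalition for every regular distribution, without any assumption on the index.

\begin{Corollary}
  Let $p$ be $(\alpha,d)$-regular, and let $n$ be large in terms of $\alpha$ and $d$. If an outcome $b$ of a game
  has probability $\beta>0$, then there is a fixed coalition of at most
  $$
    C(\alpha,d)\cdot n\Big(\frac{\log\log n}{\log n}\Big)^{1/d}
  $$
  players that, after hearing all other votes, can bring about $b$ with probability at least $1-2/(\beta\log n)$.
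\end{Corollary}
\begin{Proof}
  For $S\subseteq N$ let $B^S$ be the set of vectors that agree outside $S$ with some vector in $v^{-1}(b)$. A
  record excludes $B^{S\cup\{i\}}$ iff it excludes $B^S$ and $i$ is not critical in it. Let $\delta=n^{-1/4}$ and
  start with $S=\emptyset$. As long as some player has $\psi_i(B^S)>\delta$, add her to $S$. By
  Lemma~\ref{lemma_critical} and $0\le I_i\le1$, this increases $\E\bar T_{B^S}$ by
  $\int_0^1uI_i(u)\,du\ge\delta^2/2$. So the procedure stops with $|S|\le2\sqrt n$, and $p(B^S)\ge\beta$.

  We apply Theorem~\ref{thm_main}(b) to $B^S$ with $H=\emptyset$ and
  $\rho^d=96\log(9/\alpha)\cdot\frac{\log\log n}{\log n}$. This gives
  $$
    \beta\cdot\PP(T_{B^S}\le1-3\rho)\le\rho^{-d}(\log n)^{-2}\le\frac1{\log n}.
  $$
  The set $W$ of players who are free at time $1-3\rho$ is independent of $X$, and $|W|\le6\rho n$ with probability
  at least $\frac12$. Hence, for some fixed $W$ with $|W|\le6\rho n$, the votes outside $W$ exclude $B^S$ with
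  probability at most $2/(\beta\log n)$. Whenever they do not, $S\cup W$ can bring about $b$.
\end{Proof}

\section{Conclusion}
\label{sec_conclusion}

\noindent
Beyond simple games the values of the roll-call index depend on the distribution of the votes, as observed in
\cite{Kurz16}. We have shown that its meaning is nevertheless the same for all games with a bounded number of
outcomes and all $(\alpha,d)$-regular distributions. The players with a non-negligible index are exactly those
whose votes and positions are needed to predict when the outcomes are excluded. For anonymous distributions without
rare inputs, the indices are all small exactly if the tally suffices for this prediction.

Three questions remain open. We do not know whether the factor $(\log L)^{2/d}$ between
Theorem~\ref{thm_main}(c) and Example~\ref{ex_blocs} can be removed. We have not obtained lower bounds on the
conditional probabilities of the outcomes that are still possible. Finally, condition (R1) rules out a continuum of
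inputs, and Example~\ref{ex_rare} indicates that this limiting case needs an additional assumption on extreme votes.

\end{document}
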